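# Iterative Erasure Decoding of Good Binary Linear Codes Needs Exponentially Many Checks to Approach the Maximum-Likelihood Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Redundant parity checks bring iterative decoding on the binary erasure channel closer to maximum-likelihood (ML) decoding, and exponentially many checks close the gap. We show that exponentially many are necessary for every asymptotically good binary linear code, even on random erasures. Let a binary linear $[n,k]$ code have minimum distance at least $\delta n$, and let its symbols arrive in random order. For an explicit $\gamma=\Theta(\delta^2/\ln^2(e/\delta))$, peeling on any fixed parity-check matrix with $m$ rows needs more than $1+\gamma$ times as many symbols as ML decoding, except with probability at most $4n(n+m)^2e^{-\gamma^2k}$. The matrix may be dense and redundant, and it may have hidden symbols. Thus, when the rate and the relative distance are bounded away from zero, subexponentially many checks leave a constant gap between the two thresholds. For such codes, the stopping redundancy hierarchy becomes exponential a linear number of erasures before the ML threshold.

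## I. Introduction

Low-density parity-check (LDPC) codes [1] owe much of their success to iterative decoding. On the binary erasure channel (BEC), the iterative decoder *peels*: it finds a row of the parity-check matrix with a single erased symbol, solves for that symbol, and repeats. The maximum-likelihood (ML) decoder solves the whole linear system and in general corrects more. The obstacles to peeling are the stopping sets of [2].

Schwartz and Vardy [3] studied how many redundant rows are needed to remove all stopping sets smaller than the minimum distance. Matrices that correct all correctable patterns of a given size were studied in [4], [5], and the stopping redundancy hierarchy was introduced in [6]. Yakimenka, Skachek, Bocharova and Kudryashov [7] extended the hierarchy to the point where peeling matches ML decoding. They obtained upper bounds on it, and observed exponential growth of these bounds for random codes.

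This leaves open whether the exponential cost is real. A well-chosen code might need few rows. Moreover, it would be enough for applications to reach the ML *threshold*, that is, to correct typical erasure patterns rather than all of them.

There are reasons to hope so. For cycle codes, peeling and ML decoding fail on the same patterns [8]. Irregular LDPC codes [9] and spatially coupled codes [10] bring the iterative threshold arbitrarily close to the ML threshold. However, none of these constructions keeps the relative distance bounded away from zero in the limit.

The closest negative results concern particular ensembles. For standard irregular LDPC ensembles, the fraction of degree-two nodes creates a conflict between linear distance and capacity [11], [12]. Those arguments do not allow for redundant rows. For random regular LDPC codes, Zhu [13] showed that adjoining all checks up to an explicit logarithmic weight leaves the peeling threshold unchanged. Bazzi and Audah [14] studied redundant checks for linear-programming decoding, under structural assumptions on the Tanner graph.

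In this work, we prove a gap for **every** binary linear code of rate at least $R>0$ and relative distance at least $\delta>0$. On every fixed matrix with at most $e^{cn}$ rows, the peeling threshold is at least $\gamma R$ below the ML threshold of that same code. Here $\gamma>0$ depends only on $\delta$, and $c>0$ only on $R$ and $\delta$. The code need not be sparse, random, or close to capacity, and the matrix may have hidden symbols.

The proof examines the dual codewords supported on the received positions. Just below the ML threshold, they all vanish on a constant fraction of these positions. If an iterative decoder of subexponential size succeeds just above the threshold, then such dual codewords cover the vanishing positions a few at a time. Halting this covering near its end produces many words whose relative weight is slightly below one half. We show that a large minimum distance makes such words exponentially rare.

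Several ideas come from elsewhere. The picture of a barrier between two decoding phases is familiar from the Maxwell construction [15]. Lemma 2 adapts the restriction and width method of proof complexity [16], [17]. The use of the minimum distance to control behavior near the threshold is in the spirit of [18]. The main new steps are Lemmas 4 and 5.

The paper is organized as follows. Section II fixes the notation and the class of decoders. Section III proves the lower bound. Section IV applies it to thresholds, to the stopping redundancy hierarchy, and to decoders that guess symbols. Section V concludes.

## II. Preliminaries

### A. Notations

Throughout, $\mathcal C$ is a binary linear $[n,k,d]$ code with $n\ge2$ and $k\ge1$. We write $r=n-k$, $[n]=\{1,\dots,n\}$, and $\binom n{\le j}=\sum_{i\le j}\binom ni$. The Hamming weight of $y$ is $\operatorname{wt}(y)$.

For $K\subseteq[n]$, let $\operatorname{rk}(K)$ be the dimension of the restriction of $\mathcal C$ to $K$, and put
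$$\mathcal B_K=\{y\in\mathcal C^\perp:\operatorname{supp}(y)\subseteq K\}.$$
Then $\dim\mathcal B_K=|K|-\operatorname{rk}(K)$. We call $K$ *sufficient* if no nonzero codeword vanishes on $K$, or equivalently if $\operatorname{rk}(K)=k$. The ML decoder succeeds exactly when the set of received positions is sufficient.

Let $\pi_1,\dots,\pi_n$ be a uniformly random ordering of $[n]$. Put $K_t=\{\pi_1,\dots,\pi_t\}$, and $K_t=[n]$ for $t>n$. The number of symbols needed by the ML decoder is
$$T=\min\{t:K_t\text{ is sufficient}\}.$$
It satisfies $k\le T\le n-d+1$.

We use the following Chernoff bounds [19, Thms. 2.1 and 2.10].

- A binomial or hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- A binomial variable with mean $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.

By stochastic domination, they also apply to sums of indicators whose conditional means, given the preceding indicators, are bounded from the appropriate side.

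### B. Stopping Sets and Stopping Redundancy

**Definition 1** ([2], [7]). A nonempty set $S\subseteq[n]$ is a *stopping set* of a matrix $H$ if no row of $H$ has exactly one nonzero entry in $S$. A set is *coverable* if it contains the support of no nonzero codeword, that is, if its complement is sufficient.

**Definition 2** ([6], [7]). For $1\le\ell\le r$, the *$\ell$-th stopping redundancy* $\rho_\ell(\mathcal C)$ is the least number of rows in a parity-check matrix of $\mathcal C$ with no coverable stopping set of size at most $\ell$.

Peeling either succeeds or halts on a stopping set inside the erasure pattern. Hence a matrix as in Definition 2 corrects every coverable pattern of size at most $\ell$. The matrix of all dual codewords has this property for every $\ell$ [7, Lemma 3], so $\rho_\ell(\mathcal C)\le2^r$.

### C. Iterative Decoders

A *generalized parity-check matrix* of $\mathcal C$ is a binary matrix $H$ whose null space, projected on the first $n$ coordinates, equals $\mathcal C$. The other columns are *hidden symbols*, which are always erased at the start of peeling. We work with a model that includes all such decoders.

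Let $x_i$ denote the linear form $c\mapsto c_i$ on $\mathcal C$. Two expressions that agree on $\mathcal C$ define the same form.

**Definition 3.** A *dictionary* is a set $\mathcal F$ of linear forms on $\mathcal C$ that contains $0,x_1,\dots,x_n$. The forms *derived* from a received set $K$ are generated by two rules:

1. The forms $0$ and $x_i$, for $i\in K$, are derived.
2. If $f$ and $f'$ are derived and $f+f'\in\mathcal F$, then $f+f'$ is derived.

Symbol $i$ is *recovered* if $x_i$ is derived.

The dictionary is fixed before the erasures are drawn. The derivation may depend on the erasures and may be arbitrarily long. Enlarging $K$ can only enlarge the set of recovered symbols.

**Lemma 1.** *For every generalized parity-check matrix $H$ with $m$ rows, there is a dictionary of size at most $2(n+m)^2$ that recovers, from every $K$, all code symbols recovered by peeling on $H$.*

*Proof:* Fix a linear right inverse of the projection from the null space of $H$ onto $\mathcal C$. Through it, every column $i$, hidden or not, defines a form $x_i$. Every row $h$ gives a relation $\sum_ih_ix_i=0$.

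A row is used at most once, and after its use all its hidden symbols are known. Hence a row with more than $m$ nonzero hidden entries is never used. For each of the other rows, put into $\mathcal F$ the forms $x_i$ with $h_i=1$ and the partial sums $\sum_{l\le i}h_lx_l$. Together with $0,x_1,\dots,x_n$, this gives at most $1+n+2m(n+m)\le2(n+m)^2$ forms.

Suppose that $h$ recovers column $i$, and that the forms of its other columns are derived. Adding them one at a time from the left derives $\sum_{l<i}h_lx_l$. Adding them from the right derives $\sum_{l>i}h_lx_l$, because each sum from the right equals a partial sum from the left. The sum of these two forms is $x_i$. ∎

## III. A Lower Bound for All Codes

### A. Statement and Parameters

For $0<\delta\le1$, define
$$\gamma=\gamma(\delta)=\left(\frac{\delta}{10^5\ln(e/\delta)}\right)^2 .\tag{1}$$

**Theorem 1.** *Let $\mathcal C$ be a binary linear $[n,k,d]$ code with $d\ge\delta n$, and let $\mathcal F$ be a dictionary of size $N$. Except with probability at most*
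$$n(N+5)e^{-\gamma^2k},$$
*more than $\gamma^2k$ symbols are not recovered from $K_{\lceil(1+\gamma)T\rceil}$.*

**Note 1.** By Lemma 1, the theorem applies to peeling on any generalized parity-check matrix with $m$ rows. The exceptional probability is then at most $4n(n+m)^2e^{-\gamma^2k}$.

The theorem is vacuous if $\gamma^2k<1$, so we assume $\gamma^2k\ge1$. Fix an integer $t$ with $k\le t\le n-d+1$, which will be a candidate value of $T$. Set
$$\beta=10\sqrt\gamma,\qquad g=\lceil\gamma t\rceil,\qquad L=t+2g,\qquad u=\lfloor g/\beta\rfloor,\qquad a=\beta^2L/8 .$$
Note that $\beta\le10^{-4}\delta$. Appendix A verifies the following inequalities:
$$1/\gamma\le g\le\beta^2L/64,\qquad u\le\beta L,\qquad \delta u\ge200\,g\ln(1/\gamma),\tag{2}$$
$$L\le2(t-g),\qquad L+u\le n,\qquad 8g\le d/2,\tag{3}$$
$$4\le a\le\beta L/2,\qquad L/a\le g-1.\tag{4}$$

For the rest of this section, $K=K_L$ and $K^+=K_{L+u}$. The decoder receives $K_{t+g}$. The larger sets $K$ and $K^+$ serve only the analysis. None of the lemmas below conditions on the event $T=t$.

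### B. Robust Sets

**Definition 4.** A set $S\subseteq K$ is *robust* if, for every $y\in\mathcal B_K$, the size of $\operatorname{supp}(y)\cap S$ is either zero or greater than $a$.

With $1$ in place of $a$, this would be the stopping-set condition for the matrix of all words in $\mathcal B_K$. The next lemma shows that a large robust set defeats any small dictionary after a few more erasures.

**Lemma 2.** *Condition on $K$, and suppose that it contains a robust set of size greater than $2\beta L$. Then, except with probability $(N+1)e^{-\gamma g}$, more than $\beta g$ symbols are not recovered from $K_{t+g}$.*

*Proof:* Choose such a robust set $S$ as a function of $K$. The set $U=K\setminus K_{t+g}$ is a uniformly random $g$-subset of $K$.

A *representation* of a form $f$ is a vector $y$, supported in $K$, with $f(c)=\langle y,c\rangle$ for all $c\in\mathcal C$. Its *trace* is $\operatorname{supp}(y)\cap S$. Two representations of $f$ differ by a word of $\mathcal B_K$. Hence, by robustness, all representations of $f$ whose traces have size at most $a/2$ have the same trace. Denote this trace by $\tau(f)$ when it exists. It does not depend on $U$.

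*Step 1.* If $|\tau(f)|>a/4$, then $U$ misses $\tau(f)$ with probability at most
$$\left(1-\frac a{4L}\right)^g\le e^{-\beta^2g/32}\le e^{-\gamma g}.$$
Also, $|U\cap S|$ is hypergeometric with mean greater than $2\beta g$. It is at most $\beta g$ with probability at most $e^{-\beta g/4}\le e^{-\gamma g}$. Thus, except with the stated probability,

- $U$ meets $\tau(f)$ for every $f\in\mathcal F$ with $|\tau(f)|>a/4$;
- $|U\cap S|>\beta g$.

Assume that both properties hold.

*Step 2.* We claim that every form derived from $K\setminus U$ has a representation that is supported in $K\setminus U$ and has a trace of size at most $a/4$. This holds for the initial forms, since $a\ge4$.

Let $y,y'$ be such representations of $f,f'$, and let $f+f'\in\mathcal F$. The trace of $y+y'$ has size at most $a/2$, so it equals $\tau(f+f')$. It misses $U$, so by Step 1 its size is at most $a/4$. The claim follows by induction.

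Finally, let $i\in U\cap S$. The $i$-th unit vector represents $x_i$, so $\tau(x_i)=\{i\}$. This trace meets $U$. By the claim, $x_i$ is not derived. ∎

### C. Slightly Biased Dual Codewords

It remains to find a robust set near the ML threshold. We begin just below the threshold. Let $Z_i$ be the set of positions of $K_i$ at which all words of $\mathcal B_{K_i}$ vanish.

**Lemma 3.** *Except with probability $2e^{-\gamma g}$, either $K_{t-1}$ is sufficient, or $|Z_i|>\delta i/4$ for some $i$ with $t-g\le i\le t-1$.*

*Proof:* Let $X_i=\operatorname{rk}(K_i)-\operatorname{rk}(K_{i-1})$. We estimate the sum of $X_i$ over the $g$ indices in the statement in two ways.

First, reveal the ordering forwards. If $K_{i-1}$ is not sufficient, some nonzero codeword vanishes on it. With conditional probability at least $\delta$, the position $\pi_i$ lies in the support of that codeword, and then $X_i=1$. Define $X_i'=1$ if $K_{i-1}$ is sufficient, and $X_i'=X_i$ otherwise. Each $X_i'$ has conditional mean at least $\delta$, so
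$$\mathbb P\Big\{\sum X_i'\le\delta g/2\Big\}\le e^{-\delta g/8}.$$

Second, reveal the ordering backwards. Given $\pi_{i+1},\dots,\pi_n$, the set $K_i$ is known and $\pi_i$ is uniform in it. Moreover, $X_i=1$ exactly when $\pi_i\in Z_i$. Define $X_i''=X_i$ if $|Z_i|\le\delta i/4$, and $X_i''=0$ otherwise. Each $X_i''$ has conditional mean at most $\delta/4$, so
$$\mathbb P\Big\{\sum X_i''\ge\delta g/2\Big\}\le e^{-\delta g/12}.$$

If both alternatives of the lemma fail, then $X_i'=X_i=X_i''$ for all these $i$, and one of the two displayed events occurs. Since $\delta/12\ge\gamma$, the lemma follows. ∎

**Definition 5.** The *imbalance* of $y\in\mathcal B_K$ is
$$b(y)=\sum_{i\in K}(-1)^{y_i}=L-2\operatorname{wt}(y).$$
The word $y$ is *slightly biased* if $\beta L\le b(y)\le3\beta L$.

The next lemma is deterministic. It shows that, in the absence of a large robust set, slightly biased words are plentiful.

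**Lemma 4.** *Suppose that $K$ contains no robust set of size greater than $2\beta L$. Suppose also that $\mathcal B_K$ has a subspace of codimension at most $3g$ that vanishes on more than $2\beta L$ positions of $K$. Then at least a fraction $2^{-4g}$ of the words of $\mathcal B_K$ are slightly biased.*

*Proof:* For a subspace $V\subseteq\mathcal B_K$, let $Z(V)$ be the set of positions of $K$ where $V$ vanishes. Partition the other positions of $K$ into *classes*: two positions $i,j$ lie in the same class if $y_i=y_j$ for all $y\in V$. We start from the given subspace and modify it.

*Step 1.* While some class has more than $a$ positions, replace $V$ by its subspace that vanishes on this class. Each replacement raises the codimension by one and adds more than $a$ positions to $Z(V)$. There are therefore at most $L/a\le g-1$ replacements.

Afterwards, all classes have size at most $a$, the codimension is at most $4g-1$, and still $|Z(V)|>2\beta L$.

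*Step 2.* While $|Z(V)|>2\beta L$, the set $Z(V)$ is not robust. Choose $h\in\mathcal B_K$ whose support meets $Z(V)$ in at least one and at most $a$ positions, and replace $V$ by $V+\langle h\rangle$.

The positions that leave $Z(V)$ form one new class, and the old classes can only split. Hence all classes keep size at most $a$, and the codimension decreases. When the process stops, by (4),
$$3\beta L/2\le|Z(V)|\le2\beta L .$$

*Step 3.* Let $y$ be uniform in the final subspace $V$. For a class $P$, let $y_P$ be the common value of $y$ on $P$. Then
$$b(y)=|Z(V)|+\sum_P|P|(-1)^{y_P}.$$
The maps $y\mapsto y_P$ are distinct nonzero linear forms on $V$, so the signs have mean zero and are uncorrelated. Thus $b(y)$ has mean $|Z(V)|$ and variance
$$\sum_P|P|^2\le aL=\beta^2L^2/8 .$$

By Chebyshev's inequality, at least half of the words of $V$ have imbalance within $\beta L/2$ of $|Z(V)|$. These words are slightly biased. Since $V$ has codimension at most $4g-1$, the lemma follows. ∎

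On the other hand, the minimum distance makes slightly biased words rare.

**Lemma 5.** *The probability that $K$ is sufficient and at least a fraction $2^{-4g}$ of the words of $\mathcal B_K$ are slightly biased is at most $2e^{-g}$.*

*Proof:* We first pass to the larger set $K^+$, on which the code has a large minimum distance. We count biased words there, and then return to $K$. Let $\mathcal G$ be the event that every nonzero codeword has weight greater than $8g$ on $K^+$.

*Step 1.* Condition on a sufficient set $K$. Restriction to $K$ is injective on $\mathcal C$. Hence the number of nonzero codewords of weight at most $8g$ on $K$ is at most
$$\binom L{\le8g}\le\left(\frac{eL}{8g}\right)^{8g}\le\gamma^{-8g},$$
where we used $L\le2t$ and $g\ge\gamma t$.

By (3), each such codeword has at least $d/2$ ones outside $K$. Its weight on $K^+\setminus K$ is therefore hypergeometric with mean at least $\delta u/2$. By (2), $8g\le\delta u/4$. So this weight is at most $8g$ with probability at most $e^{-\delta u/16}\le\gamma^{12g}$. A union bound gives
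$$\mathbb P\{K\text{ is sufficient and }\mathcal G\text{ fails}\}\le\gamma^{4g}\le e^{-g}.\tag{5}$$

*Step 2.* Now condition only on $K^+$, and assume $\mathcal G$. The space $\mathcal B_{K^+}$ is the dual of a code of length $L+u$, dimension $k$, and minimum distance greater than $8g$. It has $2^{L+u-k}$ words and is an orthogonal array of strength $8g$ [20, Ch. 5, Thm. 8].

For uniform $y\in\mathcal B_{K^+}$, put $b^+(y)=L+u-2\operatorname{wt}(y)$. This is a sum of $L+u$ unbiased signs, any $8g$ of which are independent. Its moment of order $8g$ is therefore the same as for fully independent signs. Using $(2s-1)!!\le s^s$ and $L+u\le2L$, we obtain
$$\mathbb E\,b^+(y)^{8g}\le(8g-1)!!\,(L+u)^{4g}\le(8gL)^{4g}.$$
By Markov's inequality and (2), the fraction of words with $b^+(y)\ge\beta L$ is at most
$$\left(\frac{8g}{\beta^2L}\right)^{4g}\le8^{-4g}.\tag{6}$$

*Step 3.* Given $K^+$, the set $K^+\setminus K$ is a uniformly random $u$-subset of it. A slightly biased word of $\mathcal B_K$ is a word of $\mathcal B_{K^+}$ that vanishes on this subset. Since $b^+=b+u$, it satisfies $\beta L\le b^+(y)\le4\beta L$.

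A fixed word with $b^+(y)$ in this range vanishes on the subset with probability at most
$$\left(1-\frac{\operatorname{wt}(y)}{L+u}\right)^u=2^{-u}\left(1+\frac{b^+(y)}{L+u}\right)^u\le2^{-u}e^{4\beta u}\le2^{-u}e^{4g}.$$
Together with (6), this bounds the expected number of slightly biased words by $2^{L-k}(e/8)^{4g}$.

We always have $|\mathcal B_K|\ge2^{L-k}$. By Markov's inequality, the fraction of slightly biased words reaches $2^{-4g}$ with conditional probability at most $(e/4)^{4g}\le e^{-g}$. Adding (5) completes the proof. ∎

### D. Proof of Theorem 1

Fix $t$ as above. The exceptional events of Lemmas 2, 3 and 5 have total probability at most
$$(N+5)e^{-\gamma g}\le(N+5)e^{-\gamma^2k}.$$
Suppose that none of them occurs and that $T=t$. Then $K_{t-1}$ is not sufficient, while $K$ is sufficient.

By Lemma 3 and (3), there is an index $i$ with $t-g\le i\le t-1$ and
$$|Z_i|>\delta i/4\ge\delta L/8>2\beta L .$$
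The subspace $\mathcal B_{K_i}$ of $\mathcal B_K$ vanishes on $Z_i$ and has codimension at most $L-i\le3g$. Thus the second hypothesis of Lemma 4 holds.

By Lemma 5, the conclusion of Lemma 4 is false. Its first hypothesis must therefore fail, so $K$ contains a robust set of size greater than $2\beta L$.

By Lemma 2, more than $\beta g\ge\gamma^2k$ symbols are not recovered from $K_{t+g}$. Here $t+g=\lceil(1+\gamma)T\rceil$. A union bound over the at most $n$ values of $t$ proves the theorem. ∎

**Note 2.** The parameter $\delta$ may depend on $n$. For example, let the rate be bounded away from zero and let $d\ge n^{3/4+\epsilon}$ for a fixed $\epsilon>0$. With probability tending to one, peeling with polynomially many rows then needs $\Omega(n^{1/2+2\epsilon}/\ln^2n)$ more symbols than ML decoding.

## IV. The Cost of Near-ML Performance

### A. Decoding Thresholds

Consider a sequence of codes with $n\to\infty$, each equipped with a generalized parity-check matrix. Let $p_{\rm ML}$ be the supremum of the erasure probabilities at which the ML frame error rate tends to zero. Let $p_{\rm it}$ be the supremum of those at which the expected fraction of code symbols left unrecovered by peeling tends to zero. Thus peeling is held only to the weaker, bitwise criterion.

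**Corollary 1.** *Fix $R,\delta>0$. Suppose that the codes have $k\ge Rn$ and $d\ge\delta n$, and that the matrices have at most $e^{\gamma^2k/3}$ rows. Then*
$$1-p_{\rm it}\ge(1+\gamma)(1-p_{\rm ML}).$$
*In particular, $p_{\rm ML}-p_{\rm it}\ge\gamma R$.*

*Proof:* Let $p$ be an erasure probability at which the expected unrecovered fraction tends to zero. Realize the channel by receiving $K_M$, where $M$ is binomial with parameters $n$ and $1-p$ and is independent of the ordering.

By Markov's inequality, at most $\gamma^2Rn\le\gamma^2k$ symbols remain unrecovered, with probability tending to one. The exceptional probability in Note 1 tends to zero. By monotonicity, $M>(1+\gamma)T$ with probability tending to one.

Since $M/n\to1-p$ in probability, ML decoding succeeds with probability tending to one at every $p'$ with $1-p'>(1-p)/(1+\gamma)$. This proves the first inequality. The second follows because $T\ge k$ implies $1-p_{\rm ML}\ge R$. ∎

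**Note 3.** For a small enough $c=c(R,\delta)>0$, the bound on the number of rows allows one to adjoin *all* dual codewords of weight at most $cn$. Also, since $p_{\rm ML}\le1-R$, the corollary implies that such decoders cannot achieve capacity with asymptotically good codes.

### B. Stopping Redundancy Hierarchy

Let $\ell_{\rm ML}$ be the largest $\ell$ such that at least half of the $\ell$-subsets of $[n]$ are coverable. It is the finite-length ML threshold, and $d-1\le\ell_{\rm ML}\le r$.

**Corollary 2.** *Let $d\ge\delta n$ and $\max\{1,\ell_{\rm ML}-\gamma k\}\le\ell\le r$. Then*
$$\rho_\ell(\mathcal C)\ge\frac{e^{\gamma^2k/2}}{4\sqrt n}-n .\tag{7}$$
*The same bound holds for the number of rows of any generalized parity-check matrix on which peeling corrects at least three quarters of all erasure patterns of size $\ell$.*

*Proof:* By the definition of $\ell_{\rm ML}$, the event $T\ge n-\ell_{\rm ML}$ has probability greater than $1/2$. On this event,
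$$\lceil(1+\gamma)T\rceil\ge T+\gamma k\ge n-\ell .$$
The erasure pattern at time $\lceil(1+\gamma)T\rceil$ is then coverable and has size at most $\ell$. A matrix as in Definition 2 corrects it.

A matrix of the second kind succeeds on $K_{n-\ell}$ with probability at least $3/4$. It therefore succeeds at time $\lceil(1+\gamma)T\rceil$ with probability at least $1/4$.

In either case, if the matrix has $m$ rows, Note 1 gives $4n(n+m)^2e^{-\gamma^2k}\ge1/4$. This rearranges to (7). ∎

Since $\rho_\ell\le2^r$, every asymptotically good family of binary linear codes has $\ln\rho_\ell=\Theta(n)$ throughout this range.

The ensembles considered in [7] are special cases. At a fixed design rate in $(0,1)$, standard random codes and Gallager codes of column weight at least three have linear minimum distance with probability tending to one [1]. Their average ML stopping redundancy is therefore exponential.

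### C. Decoders That Guess Symbols

Another route to ML performance is to treat some erased symbols as unknowns, continue peeling, and solve for the unknowns at the end [15], [21]. The following bound holds however these symbols are selected.

**Corollary 3.** *Let $d\ge\delta n$, let $H$ be an $m\times n$ parity-check matrix of $\mathcal C$, and let $j\ge0$ be an integer. Except with probability at most*
$$4n(n+m)^2\binom n{\le j}e^{-\gamma^2k},$$
*there is no set $J$ of at most $j$ positions such that peeling on $H$ succeeds from $K_{\lceil(1+\gamma)T\rceil}\cup J$.*

*Proof:* Let $\mathcal F$ be the dictionary constructed in Lemma 1. Let $\mathcal F'$ consist of all sums of one form of $\mathcal F$ and at most $j$ coordinate forms. Then $|\mathcal F'|\le2(n+m)^2\binom n{\le j}$.

By Theorem 1, it is enough to prove the following: if $K$ is sufficient and peeling succeeds from $K\cup J$, then $\mathcal F'$ recovers all symbols from $K$.

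Let $W$ be the span of the forms $x_i$, $i\in J$, so that $\mathcal F+W\subseteq\mathcal F'$. We assign to each position a form $z_i\in W$:

- $z_i=0$ for $i\in K$;
- $z_i=x_i$ for $i\in J\setminus K$;
- $z_i=\sum_{l\ne i}h_lz_l$ when row $h$ recovers position $i$.

For any row $h$, the partial sums of the terms $h_l(x_l+z_l)$, taken from either end, lie in $\mathcal F+W$. As in Lemma 1, induction shows that every $x_i+z_i$ is derived from $K$. Summing along a whole row then derives $\sum_lh_lz_l$.

The derived forms in $W$ make up a subspace $W_0$. Let $\lambda:W\to\mathbb F_2$ be a linear map that vanishes on $W_0$. The vector $(\lambda(z_1),\dots,\lambda(z_n))$ satisfies every row of $H$, so it is a codeword. It vanishes on the sufficient set $K$, so it is zero.

Hence every $z_i$ lies in $W_0$, and $x_i=(x_i+z_i)+z_i$ is derived. ∎

Thus, for an asymptotically good family with subexponentially many rows, approaching the ML threshold requires $\Omega(n)$ guesses.

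### D. Case Study: Dependence on the Minimum Distance

The gap in Corollary 1 must shrink with $\delta$. A standard two-stage construction shows this. It combines precoding, as in [22], with the random selective families of [23].

**Proposition 1.** *There is an absolute constant $A$ with the following property. For every sufficiently small $\delta>0$, there is a sequence of binary linear codes with $d\ge\delta n$ and rate at least $1/2-A\delta\ln(1/\delta)$, having parity-check matrices with $O(n)$ rows, such that*
$$p_{\rm ML}-p_{\rm it}\le A\delta\ln(1/\delta).$$

*Proof:* Linear codes achieve the capacity of the BEC. We may therefore fix a linear code of rate at least $1/2-\delta$ whose ML frame error rate at erasure probability $1/2$ is at most $\delta/4$.

Take a direct sum of copies of this code, of total length $n$. Use all dual codewords of each copy as rows. Peeling then succeeds on every copy on which ML decoding succeeds. By the law of large numbers, it leaves at most $\delta n$ erasures with probability tending to one.

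By Appendix B, there is a matrix with $O(\delta\ln(1/\delta))n$ rows and no stopping set of size at most $\delta n$. Adjoin these rows as further constraints. The new code has distance greater than $\delta n$ and the stated rate, and peeling now removes the remaining erasures.

Thus $p_{\rm it}\ge1/2$. Since $p_{\rm ML}$ is at most one minus the lower bound on the rate, the claim follows. ∎

Consequently, for rates at least $1/3$, say, the smallest threshold gap attainable with subexponentially many rows lies between $\delta^{2+o(1)}$ and $\delta^{1+o(1)}$ as $\delta\to0$.

## V. Conclusions

For binary linear codes on the BEC, positive rate and positive relative distance force a gap between the iterative and ML thresholds. Only exponentially many parity checks can close it, even with hidden symbols. The exponential growth of the upper bounds in [7] therefore reflects a property of all asymptotically good binary linear codes.

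The result has limits. The matrix must be fixed before the erasures are seen, so the theorem does not restrict Gaussian elimination. The constants are very small and give no information at practical lengths. We have not determined the exact power of $\delta$ in the gap, and the proof does not extend to channels with errors.

## Appendix A

We verify (2)–(4). Put $\Lambda=\ln(e/\delta)\ge1$, so that $\beta=\delta/(10^4\Lambda)$ and $\gamma\le10^{-10}$. Since $\ln\Lambda\le\Lambda-1$,
$$\ln(1/\gamma)=2\ln10^5+2\ln\Lambda+2(\Lambda-1)\le24\Lambda .$$

From $\gamma^2k\ge1$ we get $g\ge\gamma t\ge1/\gamma$. Therefore
$$g\le1.5\,\gamma t=0.015\,\beta^2t\le\beta^2L/64 .$$
Next, $g/(2\beta)\le u\le g/\beta\le\beta L$. Hence
$$\delta u\ge5000\Lambda g\ge200\,g\ln(1/\gamma).$$
This proves (2).

The inequality $4g\le t$ gives $L\le2(t-g)$. Both $8g$ and $2g+u$ are at most $3g/\beta\le\beta n\le d/2$. In particular $d\ge2$, and so
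$$L+u\le n-d+1+d/2\le n .$$
This proves (3).

Finally, $a=12.5\,\gamma L\ge4$ and $a=\beta^2L/8\le\beta L/2$. Also, $L/a=0.08/\gamma\le g-1$. This proves (4).

## Appendix B

Let $\delta\le1/4$. For each power of two $s\le\delta n$, draw $\lceil12s\ln(en/(2s))\rceil$ independent rows, each with independent entries equal to one with probability $1/(2s)$.

Such a row has exactly one nonzero entry in a given set of size in $[s,2s)$ with probability at least
$$\frac12\left(1-\frac1{2s}\right)^{2s-1}\ge\frac1{2e}>\frac16 .$$
There are at most $(en/(2s))^{2s}$ sets of these sizes. The expected number of them that are stopping sets is therefore less than one, so some choice of rows leaves none.

Take the union of these choices over all $s$. For fixed $\delta$ and large $n$, it has $O(\delta\ln(1/\delta))n$ rows, with an absolute implied constant, and no stopping set of size at most $\delta n$.

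## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[3] M. Schwartz and A. Vardy, "On the stopping distance and the stopping redundancy of codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[4] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "On parity-check collections for iterative erasure decoding that correct all correctable erasure patterns of a given size," *IEEE Trans. Inf. Theory*, vol. 53, no. 2, 2007.

[5] J. H. Weber and K. A. S. Abdel-Ghaffar, "Results on parity-check matrices with optimal stopping and/or dead-end set enumerators," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[6] T. Hehn, O. Milenkovic, S. Laendner, and J. B. Huber, "Permutation decoding and the stopping redundancy hierarchy of cyclic and extended cyclic codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

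[7] Y. Yakimenka, V. Skachek, I. E. Bocharova, and B. D. Kudryashov, "Stopping redundancy hierarchy beyond the minimum distance," arXiv:1804.06770, 2018.

[8] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[9] M. G. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[10] S. Kudekar, T. J. Richardson, and R. L. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[11] C. Di, T. J. Richardson, and R. L. Urbanke, "Weight distribution of low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[12] H. Pishro-Nik and F. Fekri, "Performance of low-density parity-check codes with linear minimum distance," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

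[13] J. Zhu, "Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes," arXiv:2610.05260, 2026.

[14] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[15] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[16] P. Beame and T. Pitassi, "Simplified and improved resolution lower bounds," in *Proc. 37th IEEE FOCS*, 1996.

[17] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow—resolution made simple," *J. ACM*, vol. 48, no. 2, 2001.

[18] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, no. 5, 2000.

[19] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

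[20] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[21] D. Burshtein and G. Miller, "An efficient maximum-likelihood decoding of LDPC codes over the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[22] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[23] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.
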